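\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\gen}{\overline{\mathrm{gen}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\allowdisplaybreaks

\begin{document}

\title{An Exact and Optimal Bias-Variance Law for Transfer Learning Beyond Regular Parametric Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exact bias-variance formulas for transfer learning with a general loss have relied on a parametric model with a unique optimum and an invertible Hessian. We prove such a formula for every hypothesis class whose losses are sufficiently smooth in the data, at almost every distribution. Nothing is assumed about the parameterization, so the class may be non-convex, non-identifiable and infinite-dimensional. The key result is that the optimal risk, as a function of the distribution, has a trace-class second derivative almost everywhere. Its quadratic form is the discrepancy between source and target, and a trace replaces the number of parameters. The smoothness exponent in this result is sharp. We then show that the trade-off is unavoidable: no algorithm with outputs in the class improves on the frontier traced by $\alpha$-weighted-ERM, even in the constant. Finally, we give a rule for choosing $\alpha$ that uses only calls to ERM. For nearby sources it matches the best weight up to the variance of four directions, and for arbitrary sources it loses at most a constant factor against ignoring the source.
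\end{abstract}

\section{Introduction}

A learner with $m$ target samples and $n$ source samples must decide how much to trust the source. Bu, Aminian, Toni, Rodrigues and Wornell \cite{bu} studied this question for the Gibbs versions of two empirical risk minimization (ERM) methods, $\alpha$-weighted-ERM and two-stage-ERM. They expressed the generalization error as a conditional symmetrized KL information and evaluated it at low temperature. They concluded that transfer exchanges variance for bias, and proposed that this exchange should guide the choice of algorithm. They also suggested that the bias defines a new discrepancy measure, and left its study open.

Their evaluation needs a finite-dimensional parameter, a unique minimizer and a non-singular Hessian. Later formulas for the optimal weight are also derived in regular models \cite{tong,zhang}. These conditions fail for the neural networks that motivate the theory. For a general class it is unclear what should replace the Hessian and the dimension, or whether the errors have the order $1/m$ at all. It is also unclear whether the trade-off belongs to the problem or only to the two algorithms, and how a learner could locate the best point on it.

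We answer these questions by differentiating with respect to the distribution instead of the parameter. The optimal risk $F(P)=\min_w\E_P\,\ell(w,Z)$ is concave in $P$ for every hypothesis class. In finite dimensions, Alexandrov's theorem would make it twice differentiable almost everywhere. Here there are two obstacles. The theorem fails in infinite dimensions, and an empirical measure is singular with respect to a continuous population, so even a derivative in $L^2$ would not describe the effect of sampling. We overcome both when the losses are smooth functions of the data.

The contributions of this paper are the following.
\begin{itemize}
\item If the losses have $r>D+q$ derivatives in a $D$-dimensional data point, then $F$ has a trace-class second derivative $-H$ at almost every $C^q$ density (Theorem~\ref{thm:geometry}). For $r<D+q$, the $1/m$ law can fail at every positive $C^q$ density (Proposition~\ref{prop:sharp}).
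\item The operator $H$ gives the exact leading terms of the generalization error and the excess risk (Theorems~\ref{thm:gen} and~\ref{thm:risk}). The formula for the generalization error holds for \emph{every} target with a bounded density and almost every source.
\item The resulting bias-variance frontier is optimal among all algorithms with outputs in the class (Theorem~\ref{thm:converse}).
\item A data-driven weight nearly attains the best point of the frontier without computing any derivative (Theorem~\ref{thm:adapt}).
\end{itemize}

\section{Problem Formulation}

Let $\mathcal Z=[0,1]^D\times\mathcal Y$, where $\mathcal Y$ is a finite set of labels, and let $\nu$ be the uniform distribution on $\mathcal Z$. Real-valued labels count among the $D$ coordinates. The training sets $D_s$ and $D_t$ are independent and consist of $n$ and $m$ i.i.d.\ samples from $P_s$ and $P_t$. These laws have bounded densities $p_s,p_t$ with respect to $\nu$, and $\hat P_s,\hat P_t$ are the empirical measures. All limits are taken as
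\[
m\to\infty,\qquad m/n\to\kappa\in[0,\infty).
\]
Let $\mathcal W$ be any set of hypotheses and write $\ell_w=\ell(w,\cdot)\ge0$. For a finite signed measure $\mu$, put $\mu f=\int f\,d\mu$ and
\[
F(\mu)\triangleq\min_{w\in\mathcal W}\mu\ell_w .
\]
An algorithm with output $W$ has transfer generalization error and excess risk
\[
\gen\triangleq\E[P_t\ell_W-\hat P_t\ell_W],\qquad \cE\triangleq\E[P_t\ell_W]-F(P_t).
\]
The following is our only assumption on the class.

\begin{assumption}\label{ass}
The set $\cL=\{\ell_w:w\in\mathcal W\}$ is bounded in the H\"older space $C^r(\mathcal Z)$ for some $r>D$, and is closed in the uniform norm.
\end{assumption}

Closedness makes $\cL$ compact, so minimizers exist and can be chosen measurably. Passing to the closure does not change $F$. Assumption~\ref{ass} is in force throughout, except in Proposition~\ref{prop:sharp}.

\subsection{Two Transfer Learning Algorithms}

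\textbf{$\alpha$-weighted-ERM} \cite{bendavid} minimizes $\hat P_\alpha\ell_w$, where $\hat P_\alpha=\alpha\hat P_t+(1-\alpha)\hat P_s$. We write $P_\alpha$ and $p_\alpha$ for the corresponding population mixture and its density. Ties may be broken arbitrarily. More generally, Theorems~\ref{thm:gen} and~\ref{thm:risk} allow any output with
\begin{equation}\label{eq:near}
\E\big[\hat P_\alpha\ell_W-F(\hat P_\alpha)\big]=o(1/m).
\end{equation}

\textbf{Two-stage-ERM} splits $w=(w_\phi,w_c)$. It learns $w_\phi$ from $D_s$, freezes it, and minimizes $\hat P_t\ell_{w_\phi,w_c}$ over $w_c$. We analyze it conditionally on $w_\phi$. The second-stage class $\cL_\phi$ is taken to be closed, and $F_\phi$ denotes its optimal risk.

\subsection{Gibbs Algorithms}

The $\alpha$-weighted Gibbs algorithm samples $W$ from the law proportional to $e^{-\gamma\hat P_\alpha\ell_w}\pi(dw)$. By \cite[Theorem~1]{bu}, which builds on \cite{aminian},
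\begin{equation}\label{eq:skl}
I_{\mathrm{SKL}}(W;D_t|D_s)=\gamma\alpha\,\gen ,
\end{equation}
where $I_{\mathrm{SKL}}$ is the sum of the mutual and lautum informations. Suppose that $\pi$ has full support in $\cL$. By compactness, each ball of radius $\eta$ in $\cL$ has mass at least some $\pi_\eta>0$. The Gibbs variational principle bounds the left side of \eqref{eq:near} by $\eta+\gamma^{-1}\log(1/\pi_\eta)$. Hence the Gibbs algorithm satisfies \eqref{eq:near} when $\gamma$ grows fast enough with $m$. This is the low-temperature regime of \cite[Section~V]{bu}.

\subsection{Typical Distributions}

We use the standard substitute for full Lebesgue measure in function spaces \cite{hsy}.

\begin{definition}
A Borel subset of $\{p\in C^q:\int p\,d\nu=1\}$ is \emph{prevalent} if there is a random function $h$, with $\int h\,d\nu=0$ and with compactly supported law in $C^q$, such that $p_0+h$ lies in the subset almost surely for every $p_0\in C^q$ of integral one. A property holds for \emph{almost every} $C^q$ density if it holds for all densities in a prevalent set.
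\end{definition}

Prevalent sets are dense and stable under countable intersections. We identify a function $h$ with the measure $h\,d\nu$, and let $L^2_0$ be the mean-zero subspace of $L^2(\nu)$. For a positive semidefinite operator $H$ on $L_0^2$ we write $\|h\|_H^2=\langle h,Hh\rangle$. For a law $P$ with bounded density, $\Sigma_P$ is the covariance operator on $L_0^2$, given by $\langle f,\Sigma_Pf\rangle=\mathrm{Var}_P(f)$. The letters $C,c$ denote positive constants that may change from line to line.

\section{Related Work}

\textbf{Exact analyses of transfer learning:} The closest work is \cite{bu}, whose trace formula is a transfer version of Takeuchi's \cite{takeuchi}. Optimal weights in regular models are derived in \cite{tong} and in \cite{zhang}, which assumes a positive Fisher information and a source parameter within $O(m^{-1/2})$ of the target parameter. Theorem~\ref{thm:risk} shows that a formula of the same shape holds without a model. Weighted ERM is analyzed in several specific models in \cite{jain}.

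\textbf{Bounds for general classes:} The discrepancy bound of \cite{bendavid} is of order $m^{-1/2}$. Hanneke and Kpotufe \cite{hk} obtain optimal rates, and adaptive procedures, in terms of moduli of transfer. Aminian, Szpruch and Cohen \cite{meanfield} prove $O(\alpha/m)$ generalization bounds for mean-field networks, with constants that diverge as the regularization vanishes. These results are uniform over large families of distributions, but they do not identify the leading term for a given one.

\textbf{Singular models:} Singular learning theory allows non-identifiable parameters. Its $1/m$ laws concern finite-dimensional analytic models and assume that the variance of the excess loss is controlled by its mean \cite{watanabe,wangyang}. This condition can fail outside the realizable case, and a mixture of source and target is usually not realizable. Our results are complementary, since realizable distributions may lie in our exceptional set.

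\textbf{Generic regularity:} That generic perturbations remove degeneracy is a classical theme in finite-dimensional optimization; see \cite{dil}. Mendelson \cite{mendelson} obtains fast rates for non-convex regression away from targets with several best approximations. Alexandrov's theorem has no direct extension to infinite dimensions; see \cite{bg} for a discussion and for estimates of second derivatives with respect to measures. Our use of the ergodic maximal inequality to control the dependence on dimension follows Stein and Str\"omberg \cite{ss}. Viewing the second derivative of the optimal risk as a metric, when it exists, is the decision geometry of Dawid \cite{dawid}.

\textbf{Shrinkage:} Stein-type combinations of an unbiased and a biased estimator appear in \cite{green} for Gaussian means and in \cite{hansen} for regular parametric models. The Gaussian calculation in Theorem~\ref{thm:adapt} is of this kind. What we add is the reduction of a general class to that calculation, and a rule that needs no parameter or Hessian.

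\section{Generalization Error for General Hypothesis Classes}

\subsection{Second Derivative of the Optimal Risk}

\begin{theorem}[Proved in Appendix~\ref{app:geometry}]\label{thm:geometry}
There is a Borel set $\cR$ of bounded functions of integral one with the following properties.
\begin{enumerate}
\item For each $p\in\cR$, exactly one function $\ell_*\in\cL$ attains $F(p)$. There is a positive semidefinite trace-class operator $H=H_p$ on $L_0^2$ such that
\begin{equation}\label{eq:frechet}
F(p+h)=F(p)+\langle\ell_*,h\rangle-\tfrac12\|h\|_H^2+o(\|h\|_2^2)\qquad\text{as }h\to0\text{ in }L_0^2 .
\end{equation}
\item For each $0\le q<r-D$ there is a mean-zero random function $h$, with compactly supported law in $C^q$, such that for every bounded $p_0$ of integral one and all $\epsilon,t>0$,
\[
\Prob(p_0+\epsilon h\in\cR)=1,\qquad \Prob(\tr H_{p_0+\epsilon h}>t)\le\frac{C\sup_w\|\ell_w\|_{C^r}}{\epsilon t}.
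\]
Here $C$ depends only on $\mathcal Z$, $r$ and $q$. In particular, almost every $C^q$ density lies in $\cR$.
\end{enumerate}
\end{theorem}

We call a distribution \emph{regular} if its density lies in the set $\cR$ constructed in the proof. The optimal hypothesis need not be unique; only its loss function is. At a regular distribution, the quadratic expansion also holds along empirical measures (Lemma~\ref{lem:master}). This is the form in which we use it.

\subsection{Exact Characterization of the Generalization Error}

\begin{theorem}[Proved in Appendix~\ref{app:laws}]\label{thm:gen}
Let $0\le q<r-D$.
\begin{enumerate}
\item Fix $\alpha\in(0,1)$ and any target with a bounded density. For almost every $C^q$ source density, $P_\alpha$ is regular. With $H$ and $\ell_*$ taken at $p_\alpha$, the $\alpha$-weighted-ERM satisfies
\[
\gen=\frac{\alpha\tr(H\Sigma_{P_t})+o(1)}{m},\qquad
\cE=P_t\ell_*-F(P_t)+o(m^{-1/2}).
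\]
\item Fix any first-stage output $w_\phi$. Almost every $C^q$ target density is regular for $\cL_\phi$. Let $H_\phi$ be the corresponding operator and $d_c=\tr(H_\phi\Sigma_{P_t})$. Then the two-stage-ERM satisfies
\[
\gen=\frac{d_c+o(1)}{m},\qquad \cE=F_\phi(P_t)-F(P_t)+\frac{d_c+o(1)}{2m}.
\]
\end{enumerate}
\end{theorem}

For pooling at a fixed ratio, $\alpha=m/(m+n)$, the first formula has the leading term $\tr(H\Sigma_{P_t})/(m+n)$. By \eqref{eq:skl}, the low-temperature Gibbs algorithm has
\[
I_{\mathrm{SKL}}(W;D_t|D_s)=\frac{\gamma\alpha^2}{m}\big(\tr(H\Sigma_{P_t})+o(1)\big).
\]

\begin{remark}[Comparison with regular models]
Suppose that a smooth parametric model has a well-separated interior optimum $w^*$ with Hessian $J\succ0$. The implicit function theorem gives $\|h\|_H^2=g^\top J^{-1}g$, where $g=\int\nabla_w\ell(w^*,z)h(z)\,d\nu$. Thus $\tr(H\Sigma_{P_t})=\tr(\mathcal I_tJ^{-1})$, where $\mathcal I_t$ is the target covariance of the gradient. This is the expression obtained in the appendix of \cite{bu}.
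\end{remark}

\subsection{Example: Neural Networks}

Fix a depth, an infinitely differentiable activation, and a bound on the $\ell_1$ norm of the incoming weights and bias of each unit. By the chain rule and induction over layers, each input derivative of such a network is bounded independently of the widths. With the squared or cross-entropy loss, the closure of any family of these networks therefore satisfies Assumption~\ref{ass} for every $r$. The family may contain all widths at once, and may be restricted by sparsity, weight sharing or quantization. Our theorems then hold at almost every $C^q$ density, for every finite $q$.

\subsection{Sharpness}

An exceptional set is necessary. For the two losses $z$ and $1-z$ on $[0,1]$, with uniform source and target, the central limit theorem gives $\gen\asymp m^{-1/2}$. The threshold $D+q$ cannot be lowered either.

\begin{proposition}[Proved in Appendix~\ref{app:sharp}]\label{prop:sharp}
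Let $q\ge0$ and $0<r<D+q$. There is a closed class, bounded in $C^r$, for which $\alpha$-weighted-ERM has $m\,\gen\to\infty$ for every $\alpha\in(0,1]$ and every pair of positive $C^q$ densities.
\end{proposition}

\section{Excess Risk and the Choice of Algorithm}

In this section, $P$ is a regular distribution with density $p$ and operator $H$. Define
\[
\Gamma\triangleq H^{1/2}\Sigma_PH^{1/2},\qquad d\triangleq\tr\Gamma,\qquad \lambda\triangleq\|\Gamma\|_{\mathrm{op}} .
\]
In a well-specified regular likelihood model, $d$ is the number of parameters and $\lambda=1$. Let $\mathcal N_m(\rho)$ be the set of pairs $(p_s,p_t)$ of densities that are bounded by $\rho$ and lie within $\rho/\sqrt m$ of $p$ in $L^2(\nu)$. This is the scale at which bias and variance compete.

\subsection{The Bias-Variance Law}

\begin{theorem}[Proved in Appendix~\ref{app:laws}]\label{thm:risk}
Fix $\rho<\infty$. Let $\alpha\in[0,1]$ and densities $p_s,p_t\le\rho$ depend on $m$ in any way such that
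\[
\|p_t-p\|_2\le\rho/\sqrt m,\qquad (1-\alpha)\|p_s-p_t\|_2\le\rho/\sqrt m .
\]
Then the $\alpha$-weighted-ERM satisfies $\gen=\alpha d/m+o(1/m)$ and $\cE=\cE_\alpha+o(1/m)$, where
\begin{equation}\label{eq:law}
\cE_\alpha\triangleq\frac{(1-\alpha)^2}{2}\,\|p_s-p_t\|_H^2+\frac d2\Big(\frac{\alpha^2}{m}+\frac{(1-\alpha)^2}{n}\Big).
\end{equation}
\end{theorem}

The theorem covers all weights for pairs in $\mathcal N_m(\rho)$, and also distant sources with small weight. The source need not be regular. It enters only through $\|p_s-p_t\|_H^2$, which is therefore the discrepancy measure for this algorithm. For $d>0$, the minimizer of \eqref{eq:law} and its value are
\[
\alpha^*=\frac{\|p_s-p_t\|_H^2+d/n}{\|p_s-p_t\|_H^2+d/n+d/m},\qquad \cE_{\alpha^*}=\frac{\alpha^*d}{2m}.
\]
Table~\ref{tab} collects the leading terms.

\begin{table}[t]
\caption{Leading terms under Assumption~\ref{ass}, from Theorem~\ref{thm:risk} and Theorem~\ref{thm:gen}(2).}
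\label{tab}
\centering
\begin{tabular}{cccc}
\toprule
&\textbf{Standard ERM}&\textbf{$\alpha$-weighted-ERM}&\textbf{Two-stage-ERM, given $w_\phi$}\\
\midrule
Bias&$0$&$\frac12(1-\alpha)^2\|p_s-p_t\|_H^2$&$F_\phi(P_t)-F(P_t)$\\[3pt]
Variance&$\frac{d}{2m}$&$\frac d2\big(\frac{\alpha^2}m+\frac{(1-\alpha)^2}n\big)$&$\frac{d_c}{2m}$\\[3pt]
Generalization error&$\frac dm$&$\frac{\alpha d}m$&$\frac{d_c}m$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Optimality Among All Algorithms}

\begin{theorem}[Proved in Appendix~\ref{app:converse}]\label{thm:converse}
For every $\alpha\in[\frac{\kappa}{1+\kappa},1]$,
\[
\lim_{\rho\to\infty}\liminf_{m\to\infty}\ \inf_{P_{W|D_s,D_t}}\ \sup_{\mathcal N_m(\rho)}\ m\Big(2\cE-(1-\alpha)^2\|p_s-p_t\|_H^2\Big)=\big(\alpha^2+(1-\alpha)^2\kappa\big)\,d .
\]
The infimum is over all randomized algorithms with outputs in $\mathcal W$, including those that know $P$. The $\alpha$-weighted-ERM attains this value.
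\end{theorem}

The range of $\alpha$ runs from pooling to discarding the source. The theorem says that any guarantee with the bias term of \eqref{eq:law} must carry at least its variance term. An algorithm may do better for shifts in particular directions, as two-stage-ERM can, but it cannot gain a fixed amount for all shifts.

\subsection{Choosing the Weight from Data}

Both unknown quantities in \eqref{eq:law} can be assessed by running ERM.

\textbf{\textit{Variance:}} Let $k=\lfloor\sqrt m\rfloor$. Take $k$ disjoint blocks of $k$ target samples, with empirical measures $\hat P_1,\dots,\hat P_k$ and average $\bar P$. Set
\[
\hat d\triangleq2\sum_{j=1}^k\big(F(\bar P)-F(\hat P_j)\big)\ge0 .
\]

\textbf{\textit{Discrepancy:}} Let $W_s$ and $W_t$ be ERMs for the source alone and the target alone. Evaluate each on the other sample:
\[
\hat S\triangleq m\big(\hat P_t\ell_{W_s}-F(\hat P_t)\big)+m\big(\hat P_s\ell_{W_t}-F(\hat P_s)\big)\ge0 .
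\]

\textbf{\textit{Output:}} If $\hat S\le\hat d$, set $\hat\alpha=0$ and return $W_s$. Otherwise return an exact $\hat\alpha$-weighted-ERM with $\hat\alpha=1-\hat d/\hat S$.

\begin{theorem}[Proved in Appendix~\ref{app:adapt}]\label{thm:adapt}
Suppose that $d>0$. The rule above has the following properties.
\begin{enumerate}
\item For each $\rho$, uniformly over $\mathcal N_m(\rho)$,
\[
\cE\le\min_{0\le\alpha\le1}\cE_\alpha+\frac{4\lambda+o(1)}{2m}.
\]
\item If $d\ge4\lambda$, then $\cE\le(d+o(1))/(2m)$ uniformly over $\mathcal N_m(\rho)$. Thus there is no negative transfer at the leading order.
\item If $P_t=P$, then $\cE\le(6d+o(1))/(2m)$ for arbitrary source data.
\end{enumerate}
\end{theorem}

\begin{remark}[Connection with the symmetrized KL divergence]
We have $\hat S/m=(\hat P_t-\hat P_s)(\ell_{W_s}-\ell_{W_t})$. Suppose that $W_s$ and $W_t$ are instead drawn from the source-only and target-only Gibbs posteriors. By the calculation in \cite[Lemma~3]{bu}, the mean of this expression given the data is the symmetrized KL divergence between the two posteriors, divided by $\gamma$. The rule therefore compares the zero-temperature version of that divergence with the effective dimension.
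\end{remark}

\section{Conclusion}

For smooth losses, the bias-variance description of transfer learning proposed in \cite{bu} does not depend on a regular model. At almost every distribution it is exact, it is optimal among algorithms with outputs in the class, and it leads to a rule for choosing the weight.

The results are asymptotic and are not uniform in the regular distribution. They do not cover the critical smoothness $r=D+q$, non-smooth losses such as those of ReLU networks, or Gibbs algorithms with $\gamma$ of order $m$. For two-stage-ERM they treat the first stage as given.

\appendices

\section{Second Derivative of the Optimal Risk}\label{app:geometry}

\subsection{Preliminaries}

We use boundary-corrected tensor wavelets on $[0,1]^D$, with one copy for each label \cite[Section~4.3]{gn}. Their regularity is chosen larger than every smoothness index $s\ge0$ in use. They give an orthonormal basis $\{e_{kj}:k\ge0,\ 1\le j\le M_k\}$ of $L_0^2$, with $M_k\asymp2^{kD}$. Level $0$ spans the mean-zero part of the coarsest scaling space. Each $e_{kj}$ with $k\ge1$ is supported on one label and on a cube of side $C2^{-k}$. Moreover,
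\begin{equation}\label{eq:wavelet}
\Big\|\sum_jx_je_{kj}\Big\|_{C^s}\le C2^{k(s+D/2)}\max_j|x_j|,\qquad
|\langle f,e_{kj}\rangle|\le C2^{-k(s+D/2)}\|f\|_{C^s}.
\end{equation}
Taking $s=0$ shows that the vector $e_k(z)=(e_{kj}(z))_j$ satisfies $|e_k(z)|^2\le C2^{kD}$.

Let $E_k$ be the span of level $k$, identified with $\R^{M_k}$. For a signed measure $\mu$ of mass zero, put
\[
\mu_k=\sum_j(\mu e_{kj})e_{kj},\qquad \Pi_K\mu=\sum_{k\le K}\mu_k,\qquad \mu_{>K}=\mu-\Pi_K\mu,\qquad \|\mu\|_{\cL}=\sup_w|\mu\ell_w|.
\]
Let $A=\sup_w\|\ell_w\|_{C^r}$ and $a_k=CA2^{-k(r+D/2)}$. Expanding $\ell_w$ in the basis and using \eqref{eq:wavelet} gives
\begin{equation}\label{eq:lip}
\|\mu_k\|_{\cL}\le a_k\sum_j|\mu e_{kj}|,\qquad \|\mu_{>K}\|_{\cL}\le CA2^{-Kr}\|\mu\|_{\mathrm{TV}}.
\end{equation}
The functional $F$ is concave and $1$-Lipschitz for $\|\cdot\|_{\cL}$.

We use three published results.
\begin{itemize}
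\item \textbf{Alexandrov's theorem} \cite[Section~6.4]{eg}: a finite convex function on $\R^M$ has a second-order Taylor expansion at Lebesgue almost every point.
\item \textbf{Hopf's maximal inequality} \cite[Chapter~1]{krengel}: if $T$ is a Markov operator with an invariant probability and $g\ge0$ is integrable, then under that probability $\Prob(\sup_N\frac1N\sum_{i<N}T^ig>t)\le\E g/t$.
\item \textbf{Matrix Chernoff bound} \cite[Theorem~5.1.1]{tropp}: independent positive semidefinite $M\times M$ matrices $X_i$ of norm at most $L$ satisfy $\E\|\sum_iX_i\|\le2\|\sum_i\E X_i\|+L\log M$.
\end{itemize}

\subsection{A Maximal Inequality for Convex Functions}

The next lemma controls the response to Gaussian noise at all noise levels at once. Its linear dependence on $M$ gives the sharp smoothness threshold.

\begin{lemma}\label{lem:max}
Let $f:\R^M\to\R$ be convex with $|f(x)-f(y)|\le a\|x-y\|_1$. Let $X$ be uniform on $[-b,b]^M$, and let $G$ be an independent standard Gaussian vector. For every $t>0$,
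\[
\Prob\Big(\sup_{v>0}\frac{\E_Gf(X+\sqrt v\,G)-f(X)}{v}>t\Big)\le\frac{aM}{2bt}.
\]
\end{lemma}

\begin{proof}
Let $\chi:\R\to[-b,b]$ fold the line by repeated reflection at $\pm b$, and apply it coordinatewise. Fix $\tau>0$. With independent standard Gaussian vectors $G_i$, define
\[
X_i=\chi(X_{i-1}+\sqrt\tau\,G_i),\qquad \delta_i=\|X_i-X_{i-1}-\sqrt\tau\,G_i\|_1 .
\]
This chain has a symmetric transition density, so the uniform law is invariant. Let $T$ be its Markov operator. The map $\chi$ is $1$-Lipschitz and fixes $[-b,b]$, so $|\chi(y)-y|\le2\,\mathrm{dist}(y,[-b,b])$. For uniform $X_0$ and a standard normal $\zeta$, it follows that
\[
\E\delta_1\le\frac{2M}{b}\int_0^\infty\E(\sqrt\tau\,\zeta-y)_+\,dy=\frac{M\tau}{2b}.
\]
Put $g(x)=\E_x[f(X_1)-f(x)+a\delta_1]$. The points $X_N$ and $X_0+\sqrt\tau\sum_{i\le N}G_i$ are within $\sum_{i\le N}\delta_i$ in the $\ell_1$ norm. Telescoping therefore gives
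\[
\sum_{i<N}T^ig(x)=\E_x\Big[f(X_N)-f(x)+a\sum_{i\le N}\delta_i\Big]\ge\E f(x+\sqrt{N\tau}\,G)-f(x).
\]
The case $N=1$ and Jensen's inequality show that $g\ge0$. Invariance gives $\E g(X)=a\E\delta_1\le aM\tau/(2b)$. Hopf's inequality at level $t\tau$ now proves the claim with $v$ restricted to multiples of $\tau$. Take $\tau=2^{-l}$ and let $l\to\infty$. The events increase with $l$, and the quotient is continuous in $v>0$, so the claim follows.
\end{proof}

\subsection{The Regular Set}

Let $G_k$ be a standard Gaussian vector in $E_k$, and define
\[
Q_k(p)\triangleq\sup_{v>0}\frac{F(p)-\E F(p+\sqrt v\,G_k)}{v}.
\]
Let $\cR$ consist of the bounded functions $p$ of integral one that satisfy:
\begin{itemize}
\item[(R1)] $\sum_k\sqrt{(k+1)Q_k(p)}<\infty$;
\item[(R2)] for every $K$, the map $x\mapsto F(p+x)$ on $E_0\oplus\dots\oplus E_K$ has a second-order Taylor expansion at $0$.
\end{itemize}
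Since $F$ is continuous, both conditions can be expressed with countably many difference quotients. Hence $\cR$ is Borel.

Fix $p\in\cR$ and a minimizer $\ell_*$. For $\mu$ of mass zero, define the remainder
\[
\B(\mu)\triangleq F(p)+\mu\ell_*-F(p+\mu).
\]
It is non-negative, convex, zero at $0$, and $2$-Lipschitz for $\|\cdot\|_{\cL}$. If $X$ is a centered Gaussian vector in $E_k$ with covariance at most $vI$, then
\begin{equation}\label{eq:gauss}
\E\B(X)\le\E\B(\sqrt v\,G_k)\le vQ_k .
\end{equation}
The first inequality follows by adding an independent Gaussian vector and applying Jensen's inequality. Put
\[
\beta_k=\sqrt{(k+1)Q_k}+2^{-k},\qquad \sigma_K=\sum_{k>K}\beta_k .
\]
By (R1), $\sigma_K\to0$.

\begin{lemma}\label{lem:tail}
Let $p\in\cR$ and $K\ge0$.
\begin{enumerate}
\item For $h\in L_0^2$, we have $\B(h_{>K})\le\sigma_K^2\cdot7\|h\|_2^2$.
\item Let $\xi$ be the centered empirical measure of $N$ i.i.d.\ samples from a density bounded by $\rho$. For $u\in\R$,
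\[
\E\B(u\xi_{>K})\le C\big(u^2\sigma_K^2/N+|u|N^{-r/D}\big),
\]
where $C$ depends only on $\rho$, $A$, $r$ and $\mathcal Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The weights $\omega_k=\beta_k/\sigma_K$, $k>K$, sum to one. Since $\B$ is convex and $\B(0)=0$,
\begin{equation}\label{eq:blocks}
\B\Big(\sum_{K<k\le L}\mu_k\Big)\le\sum_{K<k\le L}\omega_k\B(\mu_k/\omega_k),\qquad\text{and}\qquad \sum_{k>K}\frac{(k+1)Q_k}{\omega_k}\le\sigma_K^2 .
\end{equation}

(1) Let $x\in E_k$ and let $\zeta$ be standard normal. We have $\B(\zeta x)\ge\B(x)$ when $\zeta\ge1$, which has probability more than $1/7$. So \eqref{eq:gauss} gives $\B(x)\le7Q_k|x|^2$. Insert this in \eqref{eq:blocks} and let $L\to\infty$, using \eqref{eq:lip}.

(2) Let $L=\lfloor D^{-1}\log_2N\rfloor$ and $k\le L$. Let $\varepsilon_i$ be independent signs and $\zeta_i$ independent standard normals. Symmetrization, followed by Jensen's inequality in the variables $|\zeta_i|$, gives for any real $y$
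\[
\E\B(y\xi_k)\le\E\B\Big(\frac{2y}N\sum_i\varepsilon_ie_k(Z_i)\Big)\le\E\B\Big(\frac{\sqrt{2\pi}\,y}N\sum_i\zeta_ie_k(Z_i)\Big).
\]
Given the samples, the last vector is Gaussian. Also $\E[e_k(Z)e_k(Z)^\top]\preceq\rho I$. By \eqref{eq:gauss}, the matrix Chernoff bound and $2^{kD}\le N$,
\[
\E\B(y\xi_k)\le\frac{2\pi y^2Q_k}{N^2}\,\E\Big\|\sum_ie_k(Z_i)e_k(Z_i)^\top\Big\|
\le\frac{2\pi y^2Q_k}{N^2}\big(2\rho N+C2^{kD}\log M_k\big)\le\frac{Cy^2(k+1)Q_k}{N}.
\]
By \eqref{eq:blocks}, the levels $K<k\le L$ contribute at most $Cu^2\sigma_K^2/N$. By \eqref{eq:lip}, the remaining part $u\xi_{>\max(K,L)}$ changes $\B$ by at most $C|u|2^{-Lr}\le C|u|N^{-r/D}$.
\end{proof}

To combine low and high levels we use the following consequence of convexity. For $0<\eta<1$,
\begin{equation}\label{eq:sandwich}
(1+\eta)\B\Big(\frac{x}{1+\eta}\Big)-\eta\B\Big(-\frac y\eta\Big)\le\B(x+y)\le(1-\eta)\B\Big(\frac x{1-\eta}\Big)+\eta\B\Big(\frac y\eta\Big).
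\end{equation}

\subsection{Proof of Theorem~\ref{thm:geometry}}

(1) Every minimizer is a supergradient of $F$ at $p$. By (R2), any two minimizers have the same coefficients on all $e_{kj}$, so they differ by a constant. They have equal risk, so the constant is zero.

Condition (R2) gives consistent positive semidefinite matrices $H_K$ such that $\B(x)=\frac12\langle x,H_Kx\rangle+o(|x|^2)$ on $E_0\oplus\dots\oplus E_K$. Divide \eqref{eq:gauss} by $v$, let $v\to0$, and apply Fatou's lemma. This shows that the diagonal block at level $k$ has trace at most $2Q_k$. The matrices are therefore the compressions of one positive semidefinite operator $H$, and
\begin{equation}\label{eq:trace}
\tr H\le2\sum_kQ_k<\infty .
\end{equation}
Apply \eqref{eq:sandwich} with $x=\Pi_Kh$, $y=h_{>K}$ and $\eta\le1/2$. Lemma~\ref{lem:tail}(1) gives
\[
\limsup_{h\to0}\frac{|\B(h)-\frac12\|h\|_H^2|}{\|h\|_2^2}\le\eta\|H\|+\frac{7\sigma_K^2}{\eta}+\|\Pi_KH\Pi_K-H\| .
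\]
Let $K\to\infty$ and then $\eta\to0$. Since $H$ is compact, this proves \eqref{eq:frechet}.

(2) Choose $q'$ with $q<q'<r-D$, and put $\delta=r-D-q'>0$. With independent $U_{kj}$ uniform on $[-1,1]$, let
\[
h=\sum_{k,j}2^{-k(q'+D/2)}U_{kj}e_{kj}.
\]
By \eqref{eq:wavelet}, this series converges in $C^q$ uniformly in $U$, so its law has compact support. Let $p=p_0+\epsilon h$. Conditioning on the levels above $K$ and applying Alexandrov's theorem shows that (R2) holds almost surely.

Next, condition on all levels except $k$. Apply Lemma~\ref{lem:max} to $-F$ as a function of the level-$k$ coefficients of $\epsilon h$, with $a=a_k$ and $b=\epsilon2^{-k(q'+D/2)}$. We obtain
\[
\Prob(Q_k(p)>t)\le\frac{CA2^{-k\delta}}{\epsilon t}.
\]
By a union bound, $Q_k(p)\le t2^{-k\delta/2}$ for all $k$, except with probability $CA/(\epsilon t)$. Letting $t\to\infty$ shows that (R1) holds almost surely. The bound on $\tr H$ follows from \eqref{eq:trace}. \qed

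\section{Generalization Error and Excess Risk}\label{app:laws}

\subsection{Expansion Along Empirical Measures}

Let $P$ be regular. Consider any sequence of problems with $m\to\infty$ and $m/n\to\kappa$. Assume that the densities $p_t,p_s$ are uniformly bounded and converge weakly in $L^2(\nu)$. Let $\Sigma_t,\Sigma_s$ be the covariance operators of their limits. Let $a_m\to a$ and $b_m\to b$ weakly in $L_0^2$; these are now functions, unrelated to the constants in \eqref{eq:lip}. Define
\[
\mu^1=\hat P_t-P_t,\quad\mu^2=\hat P_s-P_s,\quad\mu^3=\frac{a_m}{\sqrt m},\quad\mu^4=\frac{b_m}{\sqrt m},\qquad
\mu(u)=\sum_{i=1}^4u_i\mu^i,\qquad\Psi_m(u)=m\B(\mu(u)).
\]
Let $G_t,G_s$ be independent centered Gaussian elements of $L_0^2$, with the trace-class covariances $H^{1/2}\Sigma_tH^{1/2}$ and $H^{1/2}\Sigma_sH^{1/2}$. Let $V$ be the $4\times4$ Gram matrix of
\[
G_t,\qquad\sqrt\kappa\,G_s,\qquad H^{1/2}a,\qquad H^{1/2}b .
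\]
We write $o_1$ for a random quantity whose expected absolute value tends to zero.

\begin{lemma}\label{lem:master}
There are uniformly integrable random matrices $V_m$, converging in law to $V$, with the following properties.
\begin{enumerate}
\item For each $R$, $\sup_{|u|\le R}|\Psi_m(u)-\frac12u^\top V_mu|=o_1$.
\item Let $\hat u$ be a uniformly bounded random vector, and let $W$ satisfy
\[
\epsilon_m\triangleq m\big[(P+\mu(\hat u))\ell_W-F(P+\mu(\hat u))\big]=o_1 .
\]
Then for $1\le i\le4$ and each fixed $v\in\R^4$,
\begin{align}
m\,\mu^i(\ell_*-\ell_W)&=(V_m\hat u)_i+o_1,\label{eq:grad}\\
m\big[(P+\mu(v))\ell_W-F(P+\mu(v))\big]&=\tfrac12(v-\hat u)^\top V_m(v-\hat u)+o_1.\label{eq:excess}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $V_m^K$ have entries $m\langle\Pi_K\mu^i,H\Pi_K\mu^j\rangle$. For fixed $K$, the vectors $\sqrt m\,\Pi_K\mu^i$ have bounded fourth moments. The finite-dimensional central limit theorem shows that $V_m^K$ converges to a random matrix $V^K$ in the Wasserstein distance of order one. Since $H^{1/2}\Pi_K\to H^{1/2}$ in Hilbert--Schmidt norm, $V^K\to V$ in the same distance. Also $\E\tr V_m^K\le C\tr H$, uniformly in $m$ and $K$.

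On $E_0\oplus\dots\oplus E_K$, the ratio $|\B(x)-\frac12\|x\|_H^2|/|x|^2$ tends to zero at $0$. It is also bounded, because $\B$ is Lipschitz. Thus, for fixed $K$, $u$ and $\eta\le1/2$,
\[
m(1\pm\eta)\,\B\Big(\frac{\Pi_K\mu(u)}{1\pm\eta}\Big)=\frac{u^\top V_m^Ku}{2(1\pm\eta)}+o_1 .
\]
For the high levels, convexity gives $\B(\pm\mu(u)_{>K}/\eta)\le\frac14\sum_i\B(\pm4u_i\mu^i_{>K}/\eta)$. By Lemma~\ref{lem:tail} and $r>D$,
\[
\limsup_m\ m\,\eta\,\E\B\big(\pm\mu(u)_{>K}/\eta\big)\le C|u|^2\sigma_K^2/\eta .
\]
Use \eqref{eq:sandwich} with $\eta=\sigma_K$. For all large $K$,
\[
\limsup_m\E\big|\Psi_m(u)-\tfrac12u^\top V_m^Ku\big|\le C|u|^2\sigma_K .
\]
Set $V_m=V_m^{K_m}$, where $K_m\to\infty$ slowly enough. Then $V_m\to V$ in Wasserstein distance, which gives convergence in law and uniform integrability. Moreover, $\Psi_m(u)-\frac12u^\top V_mu=o_1$ for every rational $u$.

Both functions of $u$ are convex and non-negative. Their Lipschitz constants on $\{|u|\le R\}$ are therefore controlled by their values at the vertices of a larger cube, and these values have bounded expectation. Approximating $u$ by a finite rational grid proves uniformity.

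(2) Let $g_i=m\,\mu^i(\ell_*-\ell_W)$. The definition of $\B$ gives, for every $v$,
\begin{equation}\label{eq:bregman}
0\le m\big[(P+\mu(v))\ell_W-F(P+\mu(v))\big]=\Psi_m(v)-\Psi_m(\hat u)-\langle g,v-\hat u\rangle+\epsilon_m .
\end{equation}
Take $v$ equal to $\hat u$ with its $i$th coordinate changed by $\pm t$. Part (1) yields $|g_i-(V_m\hat u)_i|\le t(V_m)_{ii}/2+o_1/t$. Letting $m\to\infty$ and then $t\to0$ proves \eqref{eq:grad}. Substituting \eqref{eq:grad} and part (1) into \eqref{eq:bregman} proves \eqref{eq:excess}.
\end{proof}

Since $\E\mu^1\ell_*=0$, equation \eqref{eq:grad} gives
\begin{equation}\label{eq:gengrad}
m\,\gen=\E(V_m\hat u)_1+o(1).
\end{equation}
The matrix $\E V$ has diagonal $\tr(H\Sigma_t)$, $\kappa\tr(H\Sigma_s)$, $\|a\|_H^2$, $\|b\|_H^2$. Its only possibly non-zero off-diagonal entries are in positions $(3,4)$ and $(4,3)$.

\subsection{Proof of Theorem~\ref{thm:gen}}

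(1) Adding $h$ to $p_s$ adds $(1-\alpha)h$ to $p_\alpha$. By Theorem~\ref{thm:geometry}(2), $P_\alpha$ is regular for almost every source. Apply Lemma~\ref{lem:master} with
\[
P=P_\alpha,\qquad a_m=p_t-p_\alpha,\qquad b_m=0,\qquad\hat u=(\alpha,1-\alpha,0,0).
\]
Then $P+\mu(\hat u)=\hat P_\alpha$, and \eqref{eq:gengrad} gives $m\,\gen\to\alpha\tr(H\Sigma_{P_t})$. Next,
\[
P_t\ell_W-P_t\ell_*=P(\ell_W-\ell_*)+(P_t-P)(\ell_W-\ell_*).
\]
The first term has mean $O(1/m)$, by \eqref{eq:excess} with $v=0$. By \eqref{eq:grad} with $i=3$, the second has mean $-m^{-1/2}(\E(V\hat u)_3+o(1))=o(m^{-1/2})$.

(2) Apply Theorem~\ref{thm:geometry} and Lemma~\ref{lem:master} to $\cL_\phi$, with $P=P_t$, $\hat u=(1,0,0,0)$ and $v=0$. They give $m\,\gen\to d_c$ and $m(\E P_t\ell_W-F_\phi(P_t))\to d_c/2$. \qed

\subsection{Proof of Theorem~\ref{thm:risk}}

Put $a_m=\sqrt m(p_t-p)$ and $b_m=\sqrt m(1-\alpha)(p_s-p_t)$. It suffices to consider subsequences along which $\alpha\to\alpha_\infty$ and $a_m,b_m,p_s$ converge weakly. Note that $\Sigma_t=\Sigma_P$. Take $\hat u=(\alpha,1-\alpha,1,1)$ and $v=(0,0,1,0)$, so that $P+\mu(\hat u)=\hat P_\alpha$ and $P+\mu(v)=P_t$. By \eqref{eq:gengrad} and \eqref{eq:excess},
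\[
m\,\gen\to\alpha_\infty d,\qquad 2m\cE\to\|b\|_H^2+\alpha_\infty^2d+(1-\alpha_\infty)^2\kappa\tr(H\Sigma_s).
\]
Since $H$ is compact, $\|b_m\|_H\to\|b\|_H$. If $\alpha_\infty=1$, the last term vanishes. Otherwise $p_s\to p$, so $\tr(H\Sigma_s)=d$. In both cases $2m\cE_\alpha$ has the same limit as $2m\cE$. \qed

\section{Optimality: Proof of Theorem~\ref{thm:converse}}\label{app:converse}

The upper bound follows from Theorem~\ref{thm:risk}, which holds along every sequence of pairs in $\mathcal N_m(\rho)$.

For the lower bound, let $f_1,f_2,\dots$ be bounded functions forming an orthonormal basis of the mean-zero subspace of $L^2(P)$. Then $\Sigma_P=\sum_i(f_ip)\otimes(f_ip)$, so $d=\sum_i\|f_ip\|_H^2$. Fix $J$, and put
\[
f=(f_1,\dots,f_J),\qquad \Gamma_J=\big(\langle f_ip,Hf_jp\rangle\big)_{i,j\le J},\qquad d_J=\tr\Gamma_J .
\]
Consider the densities
\[
p_t=p\Big(1+\frac{\theta\cdot f}{\sqrt m}\Big),\qquad p_s=p\Big(1+\frac{(\theta+\Delta)\cdot f}{\sqrt m}\Big).
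\]
Draw all coordinates of $\theta,\Delta\in\R^J$ independently from centered, smooth, compactly supported densities. Let the coordinates of $\theta$ have Fisher information $i_0$. Let those of $\Delta$ have Fisher information $i_1$ and variance $v_1$. For large enough $\rho$ and $m$, every resulting pair lies in $\mathcal N_m(\rho)$. Also,
\begin{equation}\label{eq:meanshift}
\E\,m\|p_s-p_t\|_H^2=v_1d_J .
\end{equation}

Let $\bar\theta=\E[\theta|D_s,D_t]$, and let $\bar P_t$ be the corresponding distribution, which is the posterior mean of $P_t$. Every algorithm satisfies $\E P_t\ell_W=\E\bar P_t\ell_W\ge\E F(\bar P_t)$. Apply \eqref{eq:frechet} to $\bar P_t$ and $P_t$. The linear terms have equal means, and $\theta,\bar\theta$ are bounded. Hence
\begin{equation}\label{eq:bayes}
2m\,\E\cE\ge\E[\theta^\top\Gamma_J\theta-\bar\theta^\top\Gamma_J\bar\theta]+o(1)=\E[(\theta-\bar\theta)^\top\Gamma_J(\theta-\bar\theta)]+o(1).
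\end{equation}

The van Trees inequality \cite{vantrees} states that the error second-moment matrix of any estimator is at least the inverse of the sum of the mean Fisher information of the data and the Fisher information of the prior. For the parameter $(\theta,\Delta)$, this sum is at most
\[
(1+o(1))\begin{pmatrix}1+i_0+n/m&n/m\\ n/m&i_1+n/m\end{pmatrix}\otimes I_J .
\]
Taking the $\theta$ block of the inverse gives
\[
\E[(\theta-\bar\theta)(\theta-\bar\theta)^\top]\succeq(1-o(1))\Big(1+i_0+\frac1{\kappa+1/i_1}\Big)^{-1}I_J .
\]
Fix $\tau>0$. By dilating the first prior and smoothly truncating a Gaussian for the second, we can make $(i_0,i_1,v_1)$ arbitrarily close to $(0,1/\tau,\tau)$. A supremum is at least an average. So \eqref{eq:meanshift} and \eqref{eq:bayes}, followed by $J\to\infty$, bound the left side of the theorem below by
\[
\Big(\frac{\kappa+\tau}{1+\kappa+\tau}-(1-\alpha)^2\tau\Big)d .
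\]
The choice $\tau=\alpha/(1-\alpha)-\kappa$ gives $(\alpha^2+(1-\alpha)^2\kappa)d$. At the two endpoints of the range of $\alpha$, let $\tau\to0$ and $\tau\to\infty$, respectively. \qed

\section{The Data-Driven Weight: Proof of Theorem~\ref{thm:adapt}}\label{app:adapt}

Take any sequence of pairs in $\mathcal N_m(\rho)$. Pass to a subsequence along which $a_m=\sqrt m(p_t-p)$ and $b_m=\sqrt m(p_s-p_t)$ converge weakly. Then $\Sigma_t=\Sigma_s=\Sigma_P$.

\textbf{Consistency of $\hat d$:} The linear terms in $\B$ cancel, so
\[
\hat d=\frac1k\sum_{j=1}^k2k\,\B(\hat P_j-P)-2k\,\B(\bar P-P).
\]
Apply Lemma~\ref{lem:master}(1) with target sample size $k$, noting that $\sqrt k(p_t-p)\to0$. The i.i.d.\ summands $2k\,\B(\hat P_j-P)$ are uniformly integrable as $m$ varies, and their mean tends to $d$. By truncation and Chebyshev's inequality, their average is $d+o_1$. The same lemma with sample size $k^2$ shows that the last term has mean $O(1/k)$. Thus $\hat d=d+o_1$.

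\textbf{The limiting risk:} The measures $\hat P_t$, $\hat P_s$ and $P_t$ equal $P+\mu(u)$ at
\[
u^t=(1,0,1,0),\qquad u^s=(0,1,1,1),\qquad v=(0,0,1,0),
\]
respectively. Applying \eqref{eq:grad} to $W_t$ and to $W_s$ gives
\[
\hat S=m(\hat P_t-\hat P_s)(\ell_{W_s}-\ell_{W_t})=(u^s-u^t)^\top V_m(u^s-u^t)+o_1 .
\]
Put $X=H^{1/2}b+\sqrt\kappa\,G_s-G_t$ and $c(X)=\min\{1,d/\|X\|^2\}$. Since $d>0$, the pair $(V_m,1-\hat\alpha)$ converges in law to $(V,c(X))$. Use \eqref{eq:excess} with $\hat u=\hat\alpha u^t+(1-\hat\alpha)u^s$. Uniform integrability gives
\[
2m\cE\to\E\|G_t+c(X)X\|^2 .
\]
The map $x\mapsto c(x)x$ is Lipschitz, and $\|X\|^2\ne d$ almost surely. Gaussian integration by parts in an eigenbasis of $\Gamma$ therefore yields
\begin{equation}\label{eq:stein}
\E\|G_t+c(X)X\|^2=d+\E\Big[c(X)^2\|X\|^2-2c(X)d+\frac{4d\langle X,\Gamma X\rangle}{\|X\|^4}\mathbf 1\{\|X\|^2>d\}\Big].
\end{equation}

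(1) The last term in the brackets is at most $4\lambda$. The number $c(X)$ minimizes $c^2\|X\|^2-2cd$ over $c\in[0,1]$. So for each constant $c\in[0,1]$, \eqref{eq:stein} is at most
\[
d+c^2\E\|X\|^2-2cd+4\lambda=c^2\|b\|_H^2+\big((1-c)^2+c^2\kappa\big)d+4\lambda .
\]
This is the limit of $2m\cE_{1-c}+4\lambda$, and the convergence is uniform in $c$.

(2) If $\|X\|^2\le d$, the bracket in \eqref{eq:stein} equals $\|X\|^2-2d<0$. Otherwise it is at most $d(4\lambda-d)/\|X\|^2\le0$. Hence \eqref{eq:stein} is at most $d$.

(3) Let $c=1-\hat\alpha$, and let $\hat\cE_t(w)$ and $\hat\cE_s(w)$ be the empirical excess risks on the two samples. If $c<1$, comparing the weighted objective at $W$ with its values at $W_s$ and $W_t$ gives
\[
\hat\cE_t(W)\le\hat\cE_t(W_s),\qquad(1-c)\hat\cE_t(W)\le c\,\hat\cE_s(W_t).
\]
Both inequalities also hold if $c=1$, since then $W=W_s$. Multiply the first by $c$ and add the second. For any source data, we get $\hat\cE_t(W)\le c\hat S/m\le\hat d/m$. With $\xi=\hat P_t-P$,
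\[
P\ell_W=2\hat P_t\ell_W-(P+2\xi)\ell_W\le2F(P+\xi)+2\hat d/m-F(P+2\xi).
\]
Hence $P\ell_W-F(P)\le\B(2\xi)-2\B(\xi)+2\hat d/m$. The right side depends only on $D_t$. By Lemma~\ref{lem:master}(1), its mean is $(2d-d+2d+o(1))/m=(3d+o(1))/m$. \qed

\section{Sharpness: Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

Choose $r'$ with $\max\{r,D/2\}<r'<D+q$. For arrays of signs $w$, let
\[
\ell_w=C_0+\sum_{k\ge1}\sum_j2^{-k(r'+D/2)}w_{kj}e_{kj}.
\]
By \eqref{eq:wavelet}, this class is compact and bounded in $C^r$. It is non-negative when $C_0$ is large. ERM chooses $w_{kj}=-\sgn(\hat P_\alpha e_{kj})$, where we set $\sgn0=1$. Define the independent variables
\[
X_{kj}=(\hat P_t-P_t)e_{kj},\qquad Y_{kj}=\alpha^{-1}\big(P_\alpha e_{kj}+(1-\alpha)(\hat P_s-P_s)e_{kj}\big).
\]
Then
\[
\gen=\sum_{k\ge1}\sum_j2^{-k(r'+D/2)}\,\E\big[X_{kj}\sgn(X_{kj}+Y_{kj})\big].
\]
For a centered variable $X$ and $|y|\le t$, we have
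\begin{equation}\label{eq:sign}
\E[X\sgn(X+y)]=2\E[X;X\ge-y]=2\E[-X;X<-y]\ge2t\min\{\Prob(X>t),\Prob(X<-t)\}.
\end{equation}
In particular, every term of the sum is non-negative.

Let $\omega_k=\max_j|P_\alpha e_{kj}|$. By \eqref{eq:wavelet}, $\omega_k\le C2^{-k(q+D/2)}$. Also $\omega_k=o(2^{-kD/2})$, because $p_\alpha$ is uniformly continuous and the wavelets have mean zero and shrinking supports. Let $k=k(m)\ge1$ be the least level with $\omega_k\le m^{-1/2}$. Minimality gives
\[
2^{k(D+2q)}\le Cm,\qquad 2^{kD}=o(m).
\]
At this level $\E Y_{kj}^2\le C/m$. So for a suitable constant $C_1$, we have $|Y_{kj}|\le t\triangleq C_1/\sqrt m$ with probability at least $1/2$.

The variance of $e_{kj}$ under $P_t$ lies between $\min p_t$ and $\max p_t$, and $\|e_{kj}\|_\infty=o(\sqrt m)$. By the Berry--Esseen theorem, both probabilities in \eqref{eq:sign} are bounded below for $X=X_{kj}$, uniformly in $j$ and in large $m$. Summing over the $M_k$ indices of this level gives
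\[
\gen\ge c\,2^{-k(r'-D/2)}m^{-1/2}\ge c\,m^{-(r'+q)/(D+2q)}.
\]
Since $r'+q<D+2q$, it follows that $m\,\gen\to\infty$. \qed

\end{document}
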